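\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Sparse Option Models that Serve Every Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual model of an option is tied to one termination condition. The
option's one-step Markov chain serves all of them, but on $n$ states it takes
$n^2$ numbers to store, or a number of sampled transitions proportional to the
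horizon. We show that neither cost is necessary. Every Markov chain has a
random sparse model with $\Ot(n/\eps^2)$ transitions that, for {\em any}
termination condition and {\em any} nonnegative reward, with high probability
reproduces the value of {\em every} state to within $\eps$ times the largest
value. No mixing or reversibility is assumed, and the horizon enters only
through logarithms. The model can be built in one pass over experience, in the
same memory, provided the behavior terminates no more than the target. It also
yields a near-optimal termination condition for the original chain. For
evaluation and control with $k$ option executions in sequence,
$\Ot(nk/\eps^2)$ transitions per option suffice. We prove that both sizes are
optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

An option pairs a policy with a termination condition, and an agent plans with
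it through its model \citep{sutton1999}. \citet{harutyunyan2018} observed that
the terminations an agent behaves with need not be those it learns about. Their
algorithm, Q($\beta$), runs options under a behavior termination $\zeta$ and
learns the values of a target termination $\beta$. It must be given the target
and the reward in advance. They closed by asking for an option model that does
not depend on the termination scheme, in the way that universal option models
\citep{yao2014} do not depend on the reward.

The one-step transition matrix of the option is such a model, but on $n$ states
it has $n^2$ entries. The standard alternative is to keep sampled successors.
For horizon $H$ and accuracy $\eps$ relative to the range of values, this takes
about $H/\eps^2$ samples per state \citep{azar2013,li2020}, as much as storing
$1/\eps^2$ entire trajectories from every state. The cost is highest for long
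horizons, which is where options matter. Spectral sparsifiers of Markov chains
avoid the factor $H$ \citep{cohen2017,ahmadinejad2023}, but they control energy
norms. As we will see, no guarantee of that type can control the values of
individual states.

We show that the factor $H$ can be removed. With $\Ot(1/\eps^2)$ weighted
transitions per state on average, one model gives the values of all states, for
a termination condition and a reward that are revealed only after the model is
built. To our knowledge this is the first sparsifier of nearly linear size with
a pointwise guarantee for arbitrary terminations, even for random walks on
undirected graphs. What does determine the memory is the number $k$ of separate
option executions that the target strings together: the cost is
$\widetilde\Theta(nk/\eps^2)$. This gives a sharp form to the intuition of
\citeauthor{harutyunyan2018} that short options are easier to learn from long
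ones than the reverse. Cutting executions short is free, and joining $k$ of
them costs a factor of $k$.

We first fix notation and derive the response of an option model to a change in
its transitions. That formula suggests, in two steps, a one-pass compression
algorithm. We then analyze the compressed model for a single option, for
evaluation and control over options, and for the choice of termination, and we
finish with matching lower bounds. All proofs are in the appendix.

\section{Framework and notation}

Consider an MDP with state set $\St$ of size $n\ge2$ and discount
$\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. Functions on $\St$ are column
vectors. Products of functions and inequalities between them are pointwise,
$\|\cdot\|$ is the maximum norm, and $\one_s$ is the indicator of $s$. The
notation $O(\cdot)$ hides absolute constants, and $\Ot(\cdot)$ also hides
polylogarithmic factors.

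\subsection{Options}

The policy of an option $o\in\Op$ induces a transition matrix $P^o$ and an
expected one-step reward $r^o\ge0$. Options may start anywhere, and we drop the
superscript when there is only one. Given a termination condition
$\beta:\St\to[0,1]$ and a value $f\ge0$ collected on termination, the value of
running the option is the solution of
\begin{equation}\label{eq:option}
q_\beta=r+\gamma Pv,\qquad v=\beta f+(1-\beta)q_\beta .
\end{equation}
The map $(r,f)\mapsto q_\beta$ is the usual option model for $\beta$.

It is convenient to work with a slightly more general object. A {\em query} is
a pair of functions $c:\St\to[0,1)$ and $\rho:\St\to[0,\infty)$. Its answer is
the solution of
\begin{equation}\label{eq:query}
v=\rho+cx,\qquad x=Pv .
\end{equation}
Eq.~\eqref{eq:option} is the query $c=\gamma(1-\beta)$,
$\rho=\beta f+(1-\beta)r$. Queries are the general value functions of
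\citet{sutton2011} for the option's policy. Rewards of both signs can be split
into two queries.

For a policy over options $\mu$, the target of Q($\beta$) is the solution
$q^\mu_\beta$ of
\begin{equation}\label{eq:qbeta}
q(s,o)=r^o(s)+\gamma\sum_yP^o(s,y)\Big[(1-\beta^o(y))\,q(y,o)
+\beta^o(y)\sum_{o'}\mu(o'|y)\,q(y,o')\Big].
\end{equation}
In control the target is $q^*_\beta=\max_\mu q^\mu_\beta$.

\subsection{Experience and behavior terminations}

The experience with an option is a stream of $T$ transitions $(s,y)$, in any
order. Let $W(s,y)$ count them, and let
\[
d(s)=\sum_yW(s,y),\qquad d^-(s)=\sum_yW(y,s)
\]
count departures and arrivals. We assume $d\ge1$, so that $T\ge n$. When
discussing a stream we take $P=D^{-1}W$, with $D=\diag(d)$. This is the model
of an agent that remembers everything.

The {\em behavior termination} of the stream is the least function
$\zeta:\St\to[0,1]$ with
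\begin{equation}\label{eq:zeta}
\gamma(1-\zeta)\,d^-\le d .
\end{equation}
It is at most the observed fraction of arrivals at which an execution ended.
For a single long execution $\zeta=0$, as soon as its last state has been
entered $H$ times. Any target $\beta\ge\zeta$ gives a query with $c\,d^-\le d$.

\subsection{Universal models}

A hat marks a quantity computed with a matrix $\hat P$ in place of $P$.

\begin{definition}
A random stochastic matrix $\hat P$ is an {\em $(\eps,\delta)$-universal model
of $P$ above $\zeta$} if, for each query with $c\le\gamma(1-\zeta)$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:guarantee}
|\hat x(s)-x(s)|\le\eps\sqrt{\|v\|\,x(s)}+\eps^2\|v\|
\qquad\text{for all }s\in\St .
\end{equation}
\end{definition}

For $\eps\le1$ this gives $\|\hat v-v\|\le2\eps\|v\|$ and
$\|\hat q_\beta-q_\beta\|\le2\eps\|v\|$. The query may depend on $P$ in any
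way, but not on the coins that produce $\hat P$.

\section{The sensitivity of an option model}

To decide which transitions can be forgotten, we need to know how the answer to
a query depends on $W$. For a query with $c>0$, put
\begin{equation}\label{eq:green}
m=d/c,\qquad L=\diag(m)-W,\qquad K=L^{-1},\qquad U=D^{-1}+PK .
\end{equation}
Then $Lv=m\rho$. The matrix $K=\sum_{t\ge0}(\diag(c)P)^t\diag(1/m)$ is
nonnegative. The entry $U(s_0,s)$ is the expected discounted number of
departures from $s$ in an execution started at $s_0$, divided by the number of
departures from $s$ in the stream.

\begin{proposition}\label{prop:perturb}
Let $W'=W+E\ge0$, where $E$ has zero row and column sums, and let primes denote
quantities computed from $W'$ for the same query. Then
\begin{equation}\label{eq:perturb}
x'-x=UEv+UEK'Ev .
\end{equation}
\end{proposition}

For a random $E$ of mean zero, the first term is noise and the second is a
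source of bias. Both involve $U$ and $v$, which depend on the unknown
termination. We must therefore choose $E$ so that both terms are small whatever
the query turns out to be.

\section{Compressing experience for unknown terminations}

\subsection{From independent samples to cycles}

Picture a symmetric walk along a corridor of large rooms. If each state keeps a
few independently sampled successors, each room acquires a small random drift.
The drifts add up along the corridor, so a longer corridor needs more samples.
To prevent this we preserve both $d$ and $d^-$ exactly.

View a transition $(s,y)$ as an edge from a {\em tail} copy of $s$ to a
{\em head} copy of $y$, in a bipartite multigraph on $2n$ vertices. A cycle in
this graph is the union of two matchings. Deleting one and doubling the other
halves the number of edges and changes no degree. This is the cycle sampling of
\citet{chu2018}. We call a cycle {\em short} if it has at most
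\[
\ell=2\lceil\log_2(2n)\rceil
\]
edges. Two parallel edges count as a cycle. Since degrees are preserved, the
noise in Eq.~\eqref{eq:perturb} involves only the {\em differences} of $U$ and
of $v$ around the cycle.

\subsection{From cycles to redundant cycles}

The differences of $U$ are small when the states of the cycle are joined by
many short disjoint paths. So we sample a cycle only if each of its edges has
$N$ short disjoint detours through edges that are kept forever, as in the
spanner bundles of \citet{koutis2014}.

The detours ignore the direction of travel, and in a general chain they would
say nothing about $U$. This is where the behavior termination matters. When
$\beta\ge\zeta$, the matrix $L$ is diagonally dominant in its columns as well
as its rows. Undirected detours then control its inverse, for all such $\beta$
at once.

\subsection{The algorithm}

Algorithm~\ref{alg:main} applies both ideas online. It keeps levels
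$j=0,1,\dots$, and an edge at level $j$ has weight $2^j$. Each level has $N$
{\em permanent} bins, from which nothing is removed, and one more bin, the
{\em pool}. Choices other than the coin flips follow a fixed deterministic
rule.

\begin{algorithm}[t]
\caption{One-pass construction of a universal model}\label{alg:main}
\begin{algorithmic}[1]
\item[\textbf{Given:}] an integer $N$, and empty bins
$B_{j,1},\dots,B_{j,N+1}$ for $j\ge0$
\FOR{each transition $e$ of the stream}
\STATE \textsc{Insert}$(e,0)$
\ENDFOR
\STATE let $\hat W$ be the sum of all stored edges, with weight $2^j$ at level
$j$
\STATE output $\hat W$ with its rows normalized, as $\hat P$
\medskip
\item[] \textsc{Insert}$(e,j)$:
\IF{some $B_{j,i}+e$ has no short cycle}
\STATE add $e$ to the first such bin
\ELSE
\STATE take a short cycle of $B_{j,N+1}+e$ and remove its edges from the pool
\STATE choose one of the two matchings of this cycle by a fair coin
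\STATE call \textsc{Insert}$(e',j+1)$ for each edge $e'$ of the chosen matching
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:size}
The bins never hold more than $4n(N+1)(1+\log_2T)$ edges, and $\hat W$ has the
same row and column sums as $W$.
\end{proposition}

The algorithm sees no reward, termination condition or discount. Its output is
an ordinary Markov chain, or equivalently a weighted replay buffer, so any
planning method can use it.

\section{Analysis}

We first show that the output of Algorithm~\ref{alg:main} is universal. From
that property alone we derive guarantees for policies over options and for
optimized terminations. We then show that the memory bounds cannot be improved.

\subsection{One model for every termination}

\begin{theorem}[Universal model]\label{thm:main}
There is an absolute constant $C_0$ for which the following holds. Let
$\eps,\delta\in(0,1)$, $\Lambda=\ln(2T/\delta)$ and
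$N=\lceil C_0\Lambda^8/\eps^2\rceil$. On any stream of $T$ transitions,
Algorithm~\ref{alg:main} stores $O(n\Lambda^9/\eps^2)$ transitions. For each
query with $c\,d^-\le d$, its output satisfies Eq.~\eqref{eq:guarantee} with
probability at least $1-\delta$. In particular, $\hat P$ is an
$(\eps,\delta)$-universal model of $P$ above the behavior termination $\zeta$.
\end{theorem}

The proof reveals the coins one at a time and follows Eq.~\eqref{eq:perturb}.
The noise is charged to the variance of the return, which is bounded in terms
of $\|v\|$ however long the option runs. The bias is the harder part, because
it does not cancel. We bound it by showing that the {\em absolute} influences
of any family of disjoint short cycles on the value of a state add up to only
$O(\log^2T)\|v\|$ (Lemma~\ref{lem:influence}).

Since $T$ enters only through logarithms, an agent can afford a stream long
enough to make the empirical model accurate. If the chain is known, we can
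supply a stream with $\zeta=0$, and the restriction on the target disappears.

\begin{corollary}\label{cor:any}
For every stochastic matrix $P$ and all $\gamma,\eps,\delta\in(0,1)$, there is
an $(\eps,\delta)$-universal model of $P$ above $0$ with
$O\big(n\eps^{-2}\log^9(nH/(\eps\delta))\big)$ nonzero entries.
\end{corollary}

Theorem~\ref{thm:main} also covers undiscounted questions. Suppose the stream
lists the edges of a connected undirected graph in both directions, or of a
connected Eulerian digraph, so that $d=d^-$. The output is Eulerian, and it is
connected because of the bin $B_{0,1}$. We may therefore let $c$ tend to $1$
outside a nonempty target set. For any such set, the model gives exit
probabilities from all states to within $2\eps$, and expected hitting times to
within $2\eps$ times the largest one.

\subsection{Policy evaluation and control}

A policy over options uses the models repeatedly. To count the uses, cut its
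trajectory into {\em segments}. On arrival in $s$ under option $o$, a cut is
made with probability
\begin{equation}\label{eq:chi}
\chi^o(s)=
\begin{cases}
\max\{\zeta^o(s),\ \beta^o(s)(1-\mu(o|s))\}&\text{in evaluation},\\
\max\{\zeta^o(s),\ \beta^o(s)\}&\text{in control}.
\end{cases}
\end{equation}
In evaluation every change of option is a cut, and in control every termination
is. The remaining cuts restart the current option. Let $0=t_0<t_1<\cdots$ be
the times at which segments begin. We write $k$ for the maximum of
$\E\sum_i\gamma^{t_i}$ over initial state-option pairs, and in control also
over $\mu$.

\begin{theorem}[Policy evaluation and control]\label{thm:options}
Let $\eps\le1/2$ and $J=\lceil\log_2(1/\eps^2)\rceil$, and let each $\hat P^o$
be an $(\eps,\delta)$-universal model of $P^o$ above $\zeta^o$. Fix rewards
$r^o:\St\to[0,1-\gamma]$ and any target $\beta$. Let $q$ be $q^\mu_\beta$ for a
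fixed $\mu$, or $q^*_\beta$. With probability at least
$1-2n|\Op|(2J+1)\delta$,
\[
\|\hat q-q\|\le30\,\eps\sqrt{Jk}.
\]
\end{theorem}

Values here lie in $[0,1]$. After rescaling, accuracy $\eps$ takes
$\Ot(nk/\eps^2)$ transitions per option. Since $k\le H$ always, this is never
worse than independent sampling, up to logarithms. The theorem does not require
$\beta\ge\zeta$. A target that outlasts the behavior pays through $k$.

\subsection{Choosing the termination}

One reason to want a universal model is to search it for a good termination
condition. The result of the search depends on the model, so
Eq.~\eqref{eq:guarantee} does not apply to it directly. The search is
nevertheless sound, at no extra cost in memory.

\begin{theorem}[Optimal termination]\label{thm:stop}
Let $\eps\le1$, and let $\hat P$ be an $(\eps,\delta)$-universal model of $P$
above $\zeta$. Fix $r,f\ge0$, let $q^*=\max_{\beta\ge\zeta}q_\beta$, and let
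$B\ge\max\{\|f\|,\|q^*\|\}$. With probability at least $1-2\delta$ we have
$\|\hat q^*-q^*\|\le4\eps B$, and the termination condition
\[
\hat\beta(s)=\begin{cases}1&\text{if }f(s)\ge\hat q^*(s)-4\eps B,\\
\zeta(s)&\text{otherwise}\end{cases}
\]
satisfies $q_{\hat\beta}\ge q^*-6\eps B$ in the original chain.
\end{theorem}

\subsection{Option duration and memory}

Our lower bounds hold for any {\em summary}, that is, any randomized encoding
of the chains as a bit string from which questions are later answered.

\begin{theorem}[The more executions are joined, the more memory is needed]
\label{thm:lower}
There are absolute constants $c_0,\eps_0>0$ such that the following hold for
$\eps\le\eps_0$, integers $k\ge1$ and $n\ge k/\eps^2$, and $H\ge2kn$. Rewards
lie in $[0,1-\gamma]$.
\begin{enumerate}
\item[(a)] Consider a summary of two options, with $\zeta=0$. Suppose that for
each reward, each pair $(s,o)$, and each $\mu,\beta$ with segment count at most
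$2k+1$, it estimates $q^\mu_\beta(s,o)$ to within $\eps$ with probability
$2/3$. Then it has at least $c_0nk/\eps^2$ bits. For $k=1$ this holds with a
single option and $\beta=0$.
\item[(b)] The same bound holds for the memory of a one-pass algorithm that
gives this guarantee for a single option with $\beta=0$, on all streams whose
behavior termination yields a segment count of at most $k+1$.
\item[(c)] Fix $r=0$ and $f=1$. Suppose that with probability $2/3$ a summary
of one option gives $q_\beta(s)$ to within $1/20$ for all $s$ and all $\beta$
simultaneously. Then it has at least $c_0n^2$ bits.
\end{enumerate}
\end{theorem}

By part (a), the sizes in Theorem~\ref{thm:main}, Corollary~\ref{cor:any} and
Theorem~\ref{thm:options} are optimal up to logarithms. By part (b), a one-pass
learner really must pay for behavior that is shorter than its target. Part (c)
explains the order of quantifiers in our definition. It also shows that
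Theorem~\ref{thm:main} cannot follow from spectral approximation, or from any
other deterministic relation between a chain and a description of nearly linear
size. Such a relation would cover all queries simultaneously.

\section{Related work}

The question comes from \citet{harutyunyan2018}, whose analysis concerns the
fixed point and contraction rate of Q($\beta$) for a given target. The models
of \citet{yao2014} fix the termination condition and leave the reward free.
Horde \citep{sutton2011} learns about many terminations in parallel, with one
learner for each question posed in advance. \citet{panahi2026} study the
compression of replay buffers in deep reinforcement learning.

Spectral sparsification \citep{spielman2011} was extended to Eulerian digraphs
by \citet{cohen2017}. \citet{ahmadinejad2023} strengthened it to singular value
approximation, using the same bipartite view of a digraph as we do.
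\citet{anand2026} gives optimal-size sparsifiers of that kind. These guarantees
are bounds on bilinear forms. The closest construction to ours is that of
\citet{chu2018}, who sample short cycles and also obtain guarantees for each
fixed quadratic form and for effective resistances.

The components of Algorithm~\ref{alg:main} are borrowed from this literature:
cycle sampling, greedy spanners \citep{althofer1993}, spanner bundles
\citep{koutis2014}, and repeated sparsification of a stream \citep{kyng2017}.
Our contribution is the pointwise guarantee and its consequences. The
logarithmic energy estimate in its proof uses the test function of
\citet{moser1961}. It is a nonreversible relative of the estimate behind the
localization of electrical flows \citep{schild2018}. The summation of variances
in Theorem~\ref{thm:options} follows \citet{azar2013}.

\citet{jin2019} showed that simulating a whole $t$-step walk after one pass
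takes about $nt$ bits on directed graphs and $n\sqrt t$ bits on undirected
graphs. Theorem~\ref{thm:main} shows that on undirected and Eulerian graphs,
values escape this dependence on length. Theorem~\ref{thm:lower} combines Jin's
device of returning the walk to a chosen state with a Hamming-distance argument
like that of \citet{andoni2016}. The latter paper also separates guarantees for
each query from guarantees for all queries, in the case of cuts.

\section{Discussion}

An option can be modeled for every termination and every reward in memory
nearly linear in the number of states. The cost of using such models in
sequence is set by the number of executions joined, and their length enters
only through logarithms. This gives a reason to behave with long options that
is separate from speed of convergence: their experience can be compressed
before the target is known.

\paragraph{Scope.}
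Our results are tabular and theoretical. We have not optimized the logarithmic
factors or the time spent searching the bins, and we make no claim that the
stated $N$ is practical. The memory bounds concern the model of a given stream,
and do not reduce the number of samples needed to learn the environment.

\paragraph{A fixed start state.}
Theorem~\ref{thm:lower}(c) uses many start states. We do not know whether a
model of nearly linear size can be accurate for all terminations
simultaneously from one start state.

\paragraph{Sharing between options.}
We compress each option separately. Options with similar policies should be
able to share transitions, and it would be useful to know how much this saves.

\appendix

\section{Proofs of Propositions~\ref{prop:perturb} and~\ref{prop:size}}

\begin{proof}[Proof of Proposition~\ref{prop:perturb}]
The vectors $d$ and $m$ are unchanged, so $L'=L-E$ and $L'v'=m\rho=Lv$. Hence
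$v'-v=K'Ev=KEv'$, and
\[
x'-x=D^{-1}Ev'+P(v'-v)=UEv'=UEv+UEK'Ev .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
No bin ever contains a short cycle. A graph on $2n$ vertices with more than
$4n$ edges has a subgraph of minimum degree at least $3$, found by repeatedly
deleting vertices of degree at most $2$. From a vertex of that subgraph there
are more than $2^{\ell/2}\ge2n$ non-backtracking walks of length $\ell/2$. Two
of them end at the same vertex, which gives a short cycle. So each bin has at
most $4n$ edges.

At most $T/2^j$ edges arrive at level $j$, so only levels $j\le\log_2T$ are
used. Finally, replacing a cycle by one of its matchings at twice the weight
preserves the degree of every tail and every head.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The size bound follows from Proposition~\ref{prop:size}. For the accuracy we
may assume that $c>0$ and $c\,d^-<d$. Indeed, $(1-t)c+t/(2T)$ has these
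properties for $t\in(0,1)$. Both sides of Eq.~\eqref{eq:guarantee} are
continuous in $c$, and the algorithm has finitely many outcomes, so the claim
passes to the limit $t\to0$. Thus
\[
m>d\qquad\text{and}\qquad m>d^- .
\]

The next two lemmas apply to {\em any} nonnegative integer matrix $W$ with row
sums $d$ and column sums $d^-$, with $L,K,v,x$ computed from that matrix. Write
\[
\mathcal E(g)=\sum_{s,y}W(s,y)\,(g(s)-g(y))^2 .
\]
Paths ignore the directions of edges.

\begin{lemma}\label{lem:resistance}
Suppose that states $a$ and $b$ are joined by $N$ paths of at most $h$ edges
each, and that $W$ is entrywise at least $w$ times the sum of the edges of
these paths. Then $|K(s,a)-K(s,b)|\le2h/(Nw)$ for every $s$.
\end{lemma}

\begin{proof}
Let $a\ne b$ and $g=K(\one_a-\one_b)$. By Cauchy--Schwarz along each path,
\[
g(a)-g(b)=g^\top Lg
=\tfrac12\mathcal E(g)+\tfrac12\sum_s(2m-d-d^-)(s)\,g(s)^2
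\ge\frac{Nw}{2h}\,(g(a)-g(b))^2 .
\]
So $0\le g(a)-g(b)\le2h/(Nw)$.

Summing the coordinates of $Lg=\one_a-\one_b$ gives
$\sum_s(m-d^-)(s)g(s)=0$. As $g\neq0$, it takes both signs. At $s\ne a$ we have
$m(s)g(s)\le(Wg)(s)\le d(s)\max g$. Since $m>d$ and $\max g>0$, the maximum is
attained at $a$. In the same way the minimum, which is negative, is attained at
$b$. Hence $\|g\|\le g(a)-g(b)$.
\end{proof}

\begin{lemma}\label{lem:energy}
Fix a state $z$, and let $G=K(z,\cdot)$ and $u=G+1/T$. Then
\begin{align}
\sum_{s,y}G(s)W(s,y)\,(v(y)-v(s))^2&\le2\|v\|\,v(z),\label{eq:variance}\\
\mathcal E(\sqrt u)&\le1+2\ln(1+2nT).\label{eq:entropy}
\end{align}
\end{lemma}

\begin{proof}
Expanding the square and using $Lv=m\rho$, we get
\[
\sum_yW(s,y)(v(y)-v(s))^2=\big[2vm\rho-L(v^2)-(m-d)v^2\big](s).
\]
Multiply by $G(s)\ge0$ and sum over $s$. Since $G^\top L=\one_z^\top$ and
$G^\top(m\rho)=v(z)$, the result is at most $2\|v\|v(z)-v(z)^2$. This proves
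Eq.~\eqref{eq:variance}.

Outside the weakly connected component of $z$ we have $G=0$, so those states
contribute nothing to $\mathcal E(\sqrt u)$. Restrict everything to that
component. Lemma~\ref{lem:resistance} with $N=w=1$ and $h=n$ gives
$\max u-\min u\le2n$. So $\phi=\ln(u/\min u)$ lies between $0$ and
$\Phi=\ln(1+2nT)$. The inequality $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ gives
\[
\mathcal E(\sqrt u)\le\sum_s\phi(s)\,\big[du-W^\top u\big](s)
+\sum_su(s)\,(d^--d)(s).
\]
From $W^\top G=mG-\one_z$ we obtain
\[
du-W^\top u=\one_z-(m-d)G+(d-d^-)/T\le\one_z+d/T ,
\]
so the first sum is at most $2\Phi$. Since $d^--d$ sums to zero on the
component, the second sum equals $G^\top(d^--d)$. This is at most
$G^\top(m-d)=G^\top L\one=1$.
\end{proof}

\paragraph{Revealing the coins.}
Give each level its own sequence of independent fair coins. The arrivals at
level $j$, its bins and the cycles it forms are determined by the coins of
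lower levels. Let $W_j$ be the weighted sum of the final contents of all levels
below $j$, plus $2^j$ times all arrivals at level $j$. Then $W_0$ is the count
matrix of the stream, and $W_j=\hat W$ for large $j$.

Fix a level $j$ and put $w=2^j$. A cycle $C$ formed there has tails
$a_1,\dots,a_h$, heads $b_1,\dots,b_h$, and edges $(a_i,b_i)$ and
$(a_i,b_{i+1})$, where $h\le\ell/2$ and $b_{h+1}=b_1$. Define
\[
E_C=w\sum_i\one_{a_i}(\one_{b_i}-\one_{b_{i+1}})^\top .
\]
Then $W_{j+1}=W_j+\sum_C\theta_CE_C$. Given the lower levels, the signs
$\theta_C$ are independent and uniform.

We reveal the signs level by level. Within a level we reveal them in a
{\em uniformly random order}, adding each $\theta_CE_C$ to the current matrix
as its sign is revealed. The current matrix is always a nonnegative integer
matrix with degrees $d$ and $d^-$. During level $j$ it is at least $w$ times
the sum of that level's final permanent bins and unrevealed cycles.

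\paragraph{One step.}
In this paragraph and the next lemma, $W,P,K,U,v,x$ refer to the current
matrix. Fix a state $s_0$ and write $U(s)$ for $U(s_0,s)$, so that
\begin{equation}\label{eq:U}
U(\cdot)=\frac{\one_{s_0}}{d(s_0)}+\sum_zP(s_0,z)K(z,\cdot).
\end{equation}
For a function $g$, let $[g]_C$, $\langle g\rangle_C$ and $\osc_Cg$ be its
maximum minus its minimum over the tails of $C$, over the heads of $C$, and
over all states of $C$, respectively. The differences $g(b_i)-g(b_{i+1})$ sum
to zero, so for any $f$ and $g$,
\begin{equation}\label{eq:bilinear}
f^\top E_Cg=w\sum_i\big(f(a_i)-\min_{i'}f(a_{i'})\big)\big(g(b_i)-g(b_{i+1})\big),
\qquad
|f^\top E_Cg|\le\frac{\ell w}2\,[f]_C\langle g\rangle_C .
\end{equation}

Every edge of $C$ was refused by all $N$ permanent bins, so its ends are joined
in each of them by a path of fewer than $\ell$ edges. Any two vertices of $C$
are therefore joined in each permanent bin by a path of at most $\ell^2/2$
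edges. Also, if $s_0$ is a tail of $C$, then each permanent bin has an edge out
of $s_0$, so $d(s_0)\ge Nw$. With $\lambda=\ell^2/N$,
Lemma~\ref{lem:resistance} and Eq.~\eqref{eq:U} give
\begin{equation}\label{eq:osc}
w\,[K(s,\cdot)]_C\le\lambda\quad\text{for all }s,\qquad w\,[U]_C\le2\lambda .
\end{equation}

The first bound also holds for the matrix $K'$ obtained after revealing
$\theta_C$, since the permanent bins are untouched. By Eq.~\eqref{eq:bilinear},
$\|K'E_Cv\|\le\frac12\ell\lambda\langle v\rangle_C$, and so
$\langle K'E_Cv\rangle_C\le\ell\lambda\langle v\rangle_C$. Set
\[
A_C=\sum_sU(s)(E_Cv)(s),\qquad I_C=w\,[U]_C\langle v\rangle_C,\qquad
R_C=\tfrac12\ell^2\lambda I_C .
\]
By Proposition~\ref{prop:perturb} and Eq.~\eqref{eq:bilinear}, revealing
$\theta_C$ changes $x(s_0)$ by $\theta_CA_C$ plus a term of absolute value at
most $R_C$. For large $C_0$ we have $\ell\lambda\le1$. As $v\ge0$,
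Eqs.~\eqref{eq:bilinear} and~\eqref{eq:osc} then give
\begin{equation}\label{eq:step}
|A_C|\le\ell\lambda\|v\|,\qquad R_C\le\ell\lambda\|v\| .
\end{equation}

\begin{lemma}\label{lem:influence}
Summing over the unrevealed cycles of the current level,
\[
\sum_CA_C^2\le6\ell\lambda\,\|v\|\,x(s_0),\qquad
\sum_CI_C=O(\ell\log T)\,\|v\| .
\]
\end{lemma}

\begin{proof}
The number $U(a_i)-\min_{i'}U(a_{i'})$ is nonnegative, and is at most both
$U(a_i)$ and $2\lambda/w$. Apply Cauchy--Schwarz to the identity in
Eq.~\eqref{eq:bilinear}, and use
\[
(v(b_i)-v(b_{i+1}))^2\le2(v(b_i)-x(a_i))^2+2(v(b_{i+1})-x(a_i))^2 .
\]
Since $W$ dominates $w$ times the sum of the unrevealed cycles, this yields
\[
\sum_CA_C^2\le2\ell\lambda\sum_{s,y}U(s)W(s,y)\,(v(y)-x(s))^2 .
\]
Split $U$ as in Eq.~\eqref{eq:U}. The first part contributes to the double sum
the variance of $v$ under $P(s_0,\cdot)$, which is at most $\|v\|x(s_0)$. In
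the second part, $x(s)$ is the mean of $v$ under $P(s,\cdot)$, so replacing it
by $v(s)$ can only increase the sum. By Eq.~\eqref{eq:variance} this part
contributes at most $2\|v\|\sum_zP(s_0,z)v(z)=2\|v\|x(s_0)$. This proves the
first claim.

For the second claim, $[\cdot]_C$ is a seminorm, so we may again split $U$.
There are at most $d(s_0)/w$ unrevealed cycles with tail $s_0$, so the first
part contributes at most $\|v\|$. It remains to treat a row $G=K(z,\cdot)$. Let
$u=G+1/T$ and $\psi=\sqrt u$. Then
$[G]_C\le(\osc_C\psi)(2\min_C\psi+\osc_C\psi)$, and hence
\begin{equation}\label{eq:split}
w\,[G]_C\langle v\rangle_C\le
2w\,(\osc_C\psi)\,(\min\nolimits_C\psi)\,(\osc_Cv)+w\,(\osc_C\psi)^2\|v\| .
\end{equation}
For every $g$ we have $(\osc_Cg)^2\le\frac\ell2\sum_{(s,y)\in C}(g(s)-g(y))^2$.
Therefore
\begin{align*}
\sum_Cw\,(\osc_C\psi)^2&\le\tfrac\ell2\,\mathcal E(\psi),\\
\sum_Cw\,(\min\nolimits_Cu)\,(\osc_Cv)^2
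&\le\tfrac\ell2\sum_{s,y}u(s)W(s,y)(v(y)-v(s))^2\le\tfrac{3\ell}2\|v\|^2 .
\end{align*}
The last step uses Eq.~\eqref{eq:variance} and the fact that the entries of $W$
sum to $T$. By Cauchy--Schwarz, the sum of Eq.~\eqref{eq:split} over $C$ is at
most $\ell\|v\|\big(\sqrt{3\mathcal E(\psi)}+\mathcal E(\psi)/2\big)$. Now
apply Eq.~\eqref{eq:entropy}.
\end{proof}

\paragraph{All steps.}
Let $v,x$ again refer to the original stream, and let $v_t,x_t$ be the answers
after $t$ signs have been revealed. Put $B=\|v\|$, which we may assume is
positive, and
\[
\Delta(s)=\eps\sqrt{Bx(s)}+\eps^2B .
\]
Note that $\Delta(s)\ge\eps^2B$ and $\Delta(s)^2\ge\eps^2B(x(s)+\eps^2B)$. Stop
the process the first time that $|x_t(s)-x(s)|>\Delta(s)$ for some $s$. Before
that time, since $v_t-v=c(x_t-x)$,
\[
\|v_t\|\le3B,\qquad x_t(s)\le\tfrac32\big(x(s)+\eps^2B\big).
\]

Suppose that $p_t$ cycles of the current level remain at step $t$. The next
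cycle is uniform among them, and its sign is fair. So the increment of
$x_t(s_0)$ has conditional mean at most $p_t^{-1}\sum_CR_C$ in absolute value,
and conditional second moment at most $2p_t^{-1}\sum_C(A_C^2+R_C^2)$. There are
at most $1+\log_2T$ levels, with at most $T$ cycles each, so
$\sum_tp_t^{-1}=O(\Lambda^2)$.

We have $\ell=O(\Lambda)$ and $\lambda=O(\Lambda^2/N)$. Write $\Delta$ for
$\Delta(s_0)$. Eq.~\eqref{eq:step} and Lemma~\ref{lem:influence} give the
following bounds for the stopped process:
\begin{align*}
\text{each increment:}\quad&O(\Lambda^3/N)\,B
&&\le O(1/C_0)\,\Delta/\Lambda,\\
\text{sum of absolute conditional means:}\quad&O(\Lambda^8/N)\,B
&&\le O(1/C_0)\,\Delta,\\
\text{sum of conditional variances:}\quad&
O(\Lambda^5/N)\,B\,(x(s_0)+\eps^2B)+O(\Lambda^{11}/N^2)\,B^2
&&\le O(1/C_0)\,\Delta^2/\Lambda .
\end{align*}

We use the inequality of \citet{freedman1975}. If a martingale starts at zero,
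has increments bounded by $a$ in absolute value, and has conditional variances
summing to at most $\sigma^2$, then its absolute value ever reaches $z$ with
probability at most $2\exp(-z^2/(2\sigma^2+2az/3))$.

Take $C_0$ large. The conditional means then add up to at most $\Delta/2$ in
absolute value. The martingale of centered increments stays within $\Delta/2$,
except with probability $2e^{-\Lambda}\le\delta/n$. By a union bound over
$s_0$, with probability at least $1-\delta$ the stopped process satisfies
$|x_t(s)-x(s)|\le\Delta(s)$ for all $t$ and $s$. On this event it is never
stopped early, and its last value is $\hat x$.\qed

\section{Proof of Corollary~\ref{cor:any}}

Let $\pi$ solve $\pi=\one+\gamma P^\top\pi$, so that $\pi\ge1$ and
$\sum_s\pi(s)=nH$. Put $M=\lceil2nH/\eps^2\rceil$ and $d=\lceil M\pi\rceil$.
Let $W(s,y)=\lfloor d(s)P(s,y)\rfloor$ for $y\ne s$, and choose $W(s,s)$ to
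make the row sum equal to $d(s)$. Then $W(s,s)\le d(s)P(s,s)+n$, and
\[
\gamma d^-(y)\le\gamma M(P^\top\pi)(y)+2n=M(\pi(y)-1)+2n\le d(y).
\]
A stream with counts $W$ thus has $\zeta=0$ and length at most $MnH+n$.

Each row of $\tilde P=D^{-1}W$ is within $n/M$ of the corresponding row of $P$
in total variation. Fix a query with $c\le\gamma$, and let $B=\|v\|$. From
$\tilde x-x=(\tilde P-P)v+\tilde P\big(c(\tilde x-x)\big)$ we get
$\|\tilde x-x\|\le HnB/M\le\eps^2B$, and hence $\|\tilde v\|\le2B$. By
Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
|\hat x-x|\le\eps\sqrt{2B(x+\eps^2B)}+3\eps^2B\le3\eps\sqrt{Bx}+(3\eps)^2B .
\]
Replace $\eps$ by $\eps/3$.\qed

\section{Proof of Theorem~\ref{thm:options}}

\paragraph{Segments.}
After a cut in state $y$ under option $o$, the next option has distribution
\[
\nu=\frac{\beta^o(y)\,\mu(\cdot|y)+(\chi^o(y)-\beta^o(y))\,\one_o}{\chi^o(y)},
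\]
with $\nu=\one_o$ if $\chi^o(y)=0$. By Eq.~\eqref{eq:chi} this is a probability
distribution, and the resulting process is that of Eq.~\eqref{eq:qbeta}. Let
$\mathcal N(y,o)$ be the set of possible $\nu$. It is a single point in
evaluation, and in control it ranges over all $\mu(\cdot|y)$.

Interpret the discount as a probability $1-\gamma$ of stopping before each
move. A segment then has an outcome $(y,\mathrm{stop})$ or $(y,\mathrm{cut})$.
Let $M^og(s)$ be the expectation of a function $g$ of the outcome, for a
segment started at $(s,o)$. For $g\ge0$,
\[
M^og=(1-\gamma)g(\cdot,\mathrm{stop})+\gamma P^ov,\qquad
v=\chi^og(\cdot,\mathrm{cut})+(1-\chi^o)M^og .
\]
This is a query with $c=\gamma(1-\chi^o)\le\gamma(1-\zeta^o)$. It has
$\|v\|\le\|g\|$ and $\gamma P^ov\le M^og$. So with probability at least
$1-\delta$,
\begin{equation}\label{eq:segment}
|\hat M^og-M^og|\le\eps\sqrt{\|g\|\,M^og}+\eps^2\|g\| .
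\end{equation}

\paragraph{The error of one segment.}
Fix functions $g^o$ of the outcome with values in $[0,1]$. Put
$\eta=\eps\sqrt J$ and
\[
F(s,o)=M^og^o(s),\qquad \xi(s,o)=\hat M^og^o(s)-F(s,o),\qquad
\hat\sigma(s,o)^2=\hat M^o\big[(g^o-F(s,o))^2\big](s).
\]
We claim that for each $(s,o)$, with probability at least $1-(2J+1)\delta$,
\begin{equation}\label{eq:bernstein}
|\xi(s,o)|\le3\eta\,\hat\sigma(s,o)+10\eta^2 .
\end{equation}

To see this, let $h=g^o-F(s,o)$ and $\sigma^2=M^o[h^2](s)$. For $0\le j<J$,
restrict the positive and the negative part of $h$ to the set where
$2^{-j-1}<|h|\le2^{-j}$. This gives $2J$ nonnegative pieces with disjoint
supports, and a remainder bounded by $\eps^2$. Each piece $h'$ satisfies
$\|h'\|h'\le2h'^2$, and the norms of the pieces sum to at most $4$. Applying
Eq.~\eqref{eq:segment} to each piece, and then Cauchy--Schwarz, gives
$|\xi|\le2\eps\sqrt J\,\sigma+6\eps^2$. Applying Eq.~\eqref{eq:segment} to
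$h^2$ gives $\sigma^2\le\hat\sigma^2+\eps\sigma+\eps^2$, so
$\sigma^2\le2\hat\sigma^2+3\eps^2$. Together these give
Eq.~\eqref{eq:bernstein}.

\paragraph{Summing over segments.}
Suppose that Eq.~\eqref{eq:bernstein} holds at every pair, and that
\begin{equation}\label{eq:super}
g^o(y,\mathrm{cut})\ge\sum_{o'}\nu(o')F(y,o')
\qquad\text{for all }y,\ o\text{ and }\nu\in\mathcal N(y,o).
\end{equation}
Fix the sparse models, an initial pair $X_0$, and any choice of
$\nu\in\mathcal N(y,o)$ for each $(y,o)$. This choice may depend on the sparse
models. Run the process in the sparse models. Let $X_0,\dots,X_\tau$ be the
initial pairs of its segments, and let $Y_i$ be the value of $g^o$ at the
outcome of segment $i$, where $o$ is that segment's option. Define the finite
quantities
\[
\hat k=\E[\tau+1],\qquad Z=\E\sum_{i\le\tau}|\xi(X_i)|,\qquad
\Gamma=\E\sum_{i<\tau}\big(Y_i-F(X_{i+1})\big).
\]
By Eq.~\eqref{eq:super}, each term of $\Gamma$ has nonnegative mean given the
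outcome of its segment. Given the past, $Y_i-F(X_i)$ has mean $\xi(X_i)$.
Telescoping gives
\begin{equation}\label{eq:telescope}
\E Y_\tau-F(X_0)=\E\sum_{i\le\tau}\xi(X_i)-\Gamma ,
\end{equation}
so $0\le\Gamma\le1+Z$.

By Jensen's inequality and Eq.~\eqref{eq:super}, the conditional mean of
$Y_i^2-F(X_{i+1})^2$ is at most twice that of $Y_i-F(X_{i+1})$. Using
$(Y-F)^2=Y^2-F^2-2F(Y-F)$ and telescoping again,
\[
\E\sum_{i\le\tau}\hat\sigma(X_i)^2\le1+2\Gamma+2Z\le3+4Z .
\]
Let $a=\eta\sqrt{\hat k}$. Eq.~\eqref{eq:bernstein} and Cauchy--Schwarz give
$Z\le3a\sqrt{3+4Z}+10a^2$. Since $6a\sqrt Z\le Z/2+18a^2$, it follows that
\begin{equation}\label{eq:Z}
Z\le11a+56a^2 .
\end{equation}

\paragraph{Conclusion.}
Let $\alpha=\eta\sqrt k$. Values lie in $[0,1]$, so we may assume
$\alpha\le1/30$. We apply the above to two families $g^o$, both determined by
the original chains. This accounts for the failure probability in the theorem.

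The first family bounds $\hat k$. Let $k(s,o)$ be the maximal expected number
of segments from $(s,o)$ in the original chains, so that $k=\max_{s,o}k(s,o)$.
Take
\[
g^o(y,\mathrm{stop})=0,\qquad
g^o(y,\mathrm{cut})=\max_{\nu\in\mathcal N(y,o)}\sum_{o'}\nu(o')\,k(y,o')/k .
\]
Then $F(s,o)=(k(s,o)-1)/k$, so Eq.~\eqref{eq:super} holds with slack $1/k$, and
$\Gamma\ge(\hat k-1)/k$. Eq.~\eqref{eq:telescope} gives $\Gamma\le(k-1)/k+Z$.
By Eq.~\eqref{eq:Z}, the ratio $t=\hat k/k$ satisfies
$t\le1+11\alpha\sqrt t+56\alpha^2t$, which forces $t\le2$. Thus $\hat k\le2k$
for every initial pair and every choice of the $\nu$.

For the second family take
\[
g^o(y,\mathrm{stop})=\frac{r^o(y)}{1-\gamma},\qquad
g^o(y,\mathrm{cut})=\max_{\nu\in\mathcal N(y,o)}\sum_{o'}\nu(o')\,q(y,o').
\]
Now $F=q$, and $\E Y_\tau$ is the value of the chosen $\nu$ in the sparse
models. By Eq.~\eqref{eq:Z}, $Z\le11\sqrt2\,\alpha+112\alpha^2\le30\alpha$.
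Choosing the $\nu$ optimally for the sparse models, Eq.~\eqref{eq:telescope}
gives $\hat q(X_0)-q(X_0)\le30\alpha$. Choosing them optimally for the original
chains makes $\Gamma=0$, and gives $\hat q(X_0)-q(X_0)\ge-30\alpha$.\qed

\section{Proof of Theorem~\ref{thm:stop}}

Put $e=2\eps B$ and $c=\gamma(1-\zeta)$. The optimality equations are
\[
q^*=r+\gamma Pv^*,\qquad
v^*=\max\{f,\ \zeta f+(1-\zeta)r+cPv^*\},
\]
and $\|v^*\|\le B$. Applying Eq.~\eqref{eq:guarantee} to a termination
condition that is optimal for $P$ gives $\hat q^*\ge q^*-e$.

For the other direction, let $\rho=v^*-cPv^*$, so that
$\rho\ge\zeta f+(1-\zeta)r\ge0$. The query $(c,\rho)$ has solution $v^*$ under
$P$. Let $\tilde v$ be its solution under $\hat P$. A second application of
Eq.~\eqref{eq:guarantee} gives $\|\hat P\tilde v-Pv^*\|\le e$, and hence
$\|\tilde v-v^*\|\le e$. The function $v^+=\tilde v+e$ then satisfies
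\[
v^+\ge v^*\ge f,\qquad
v^+=\rho+c\hat P\tilde v+e\ge\zeta f+(1-\zeta)r+c\hat Pv^+ .
\]
The optimality operator of $\hat P$ is a monotone contraction, so its fixed
point is at most $v^+$. Thus $\hat q^*\le r+\gamma\hat Pv^+\le q^*+2e$.

Let $A=\{s:f(s)\ge\hat q^*(s)-2e\}$, and let $v$ solve Eq.~\eqref{eq:option}
for $\hat\beta$ in the original chain. On $A$ we have $v=f\ge q^*-3e$ and
$v^*\le\max\{f,q^*\}$, so $v^*-v\le3e$. Off $A$ we have $f<q^*$, so
$v^*-v=cP(v^*-v)$. As $c\le\gamma<1$, it follows that $v^*-v\le3e$ everywhere.
Hence $q^*-q_{\hat\beta}\le3e$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instances.}
Let $b=\lfloor(17\eps)^{-2}\rfloor$, which is at least $22$ when $\eps_0$ is
small. By the Gilbert--Varshamov bound there is a code
$\mathcal Z\subset\{\pm1\}^b$ with pairwise Hamming distances at least $b/4$
and $\log_2|\mathcal Z|\ge b/8$.

There are $n_0=\lfloor n/2\rfloor$ {\em sources}, numbered from $1$. All other
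states are {\em targets}. Among the targets, $2kb$ are labelled $(j,i,\sigma)$,
with $j\le k$, $i\le b$ and $\sigma=\pm1$. Those with first index $j$ form
{\em block} $j$. For each source $s$ and block $j$, draw $z_{s,j}$
independently and uniformly from $\mathcal Z$.

Option $o_1$ moves from source $s$ to $(j,i,z_{s,j}(i))$, with $(j,i)$ uniform,
and stays in place at targets. Option $o_2$ moves from every target to source
$1$, and visits the sources in cyclic order.

\paragraph{Part (a).}
A question is indexed by a source $s$, a block $j$ and a vector
$y\in\{\pm1\}^b$. The reward is $1-\gamma$ at the targets $(j,i,y(i))$ and zero
elsewhere. We take $\beta=1$, and $\mu$ chooses $o_1$ at $s$ and on block $j$,
and $o_2$ elsewhere. Each move by $o_1$ from a source enters block $j$ with
probability $1/k$, so the segment count is at most $2k+1$.

Let $\tau$ be the time needed to enter block $j$ from $(s,o_1)$. Its law does
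not depend on the codewords, it is independent of the index $i$ at entry, and
$\E\tau\le kn$. Hence
\begin{equation}\label{eq:inner}
q^\mu_\beta(s,o_1)=\E[\gamma^\tau]\Big(\frac12+\frac{y^\top z_{s,j}}{2b}\Big),
\qquad \E[\gamma^\tau]\ge1-\frac{kn}H\ge\frac12 .
\end{equation}
An answer within $\eps$ therefore gives $y^\top z_{s,j}$ to within
$4b\eps<\sqrt b/4$. For $k=1$ the option $o_2$ is never used from $(s,o_1)$,
and the value is that of $o_1$ alone with $\beta=0$.

Taking the median over a constant number of independent summaries, we may assume
that each answer fails with probability at most $1/100$. Fix $(s,j)$. Call a
codeword $z$ {\em consistent} if $y^\top z$ is within $4b\eps$ of the estimate
for more than a fraction $29/32$ of all $y$. By Markov's inequality, $z_{s,j}$
is consistent with probability at least $7/8$.

For distinct codewords $z,z'$ and uniform $y$, the number $y^\top(z-z')$ is
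twice a sum of at least $b/4$ independent signs. By the Paley--Zygmund
inequality, its absolute value is at least $\sqrt b/2$ with probability at
least $3/16$. So at most one codeword is consistent, and $z_{s,j}$ can be
recovered with probability at least $7/8$.

By Fano's inequality, the summary carries at least
$\frac78\log_2|\mathcal Z|-1\ge b/16$ bits of information about $z_{s,j}$. The
$n_0k$ codewords are independent, so its length is at least
$n_0kb/16=\Omega(nk/\eps^2)$.

\paragraph{Part (b).}
The stream begins with one transition from each source to each of its $kb$
successors under $o_1$. Take the memory of the algorithm at this point as the
summary. To answer the question $(s,j,y)$, continue the stream with $n$
transitions to $s$ from each target outside block $j$, and $\lceil nH\rceil$
self-transitions at each target in block $j$. This continuation does not depend
on the codewords.

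The completed stream has $\gamma d^-\le d$ everywhere except possibly at $s$.
Cuts therefore occur only on arrival in $s$, and the segment count is at most
$k+1$. With the reward of part (a), the value of $s$ again has the form of
Eq.~\eqref{eq:inner}, now with $\E\tau\le2k$. The decoding argument of part (a)
applies.

\paragraph{Part (c).}
Use the option $o_1$ with a single block and $b=\lfloor n/4\rfloor$. For
$y\in\mathcal Z$, let $\beta=1$ at the targets $(1,i,y(i))$ and $\beta=0$
elsewhere. With $r=0$ and $f=1$, the value $q_\beta(s)$ equals $\gamma$ if
$y=z_{s,1}$, and is at most $3\gamma/4$ otherwise. Since $\gamma\ge1/2$,
answers that are all within $1/20$ reveal every codeword. By Fano's inequality
the summary has $\Omega(n_0b)=\Omega(n^2)$ bits.\qed

\end{document}
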